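# Curved Boundaries from Flat Polyhedrons: Optimal Approximation Exponents for Polyhedron Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyhedron Attention Module (PAM) switches feature interactions on and off across hyperplanes. We determine how well a single pruned PAM with $m$ splitting nodes and unrestricted weights can imitate a curved boundary, that is, approximate $\mathrm{ReLU}(q)$ uniformly on $[0,1]^p$ for a $C^\infty$ function $q$. If $p=2$ and the boundary $q=0$ is regular and curved, the optimal error is $m^{-3+o(1)}$. If $p\ge3$ and the boundary has two nonzero principal curvatures at a regular interior point, the optimal error is $m^{-2+o(1)}$. This exponent is independent of the dimension, whereas polytopes give $m^{-2/(p-1)}$. The construction runs a Behrend-type communication protocol among families of hyperplanes. For $\mathrm{ReLU}(x_1x_2-\frac12)$ we obtain the exact order $1/(m^2D)$ at every depth $2\log_2m\le D\le m$. Our lower bounds also show that unpruned trees, and trees with polynomially bounded value functions, lose at least one unit in the exponent.

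## 1 Introduction

An interaction between features often matters only in a part of the input space, and that part need not be a polyhedron. Suppose, for instance, that a response appears once the product of a dose $x_1$ and a duration $x_2$ passes a threshold. The target is then $\mathrm{ReLU}(x_1x_2-\frac12)$, whose two polynomial pieces meet along a hyperbola. We study targets of this kind.

**Definition 1 (Curved boundary)** *Let $\Omega=[0,1]^p$ with $p\ge2$, let $q\in C^\infty(\mathbb R^p)$, and let $Z=\{\mathbf x\in\Omega:q(\mathbf x)=0\}$. We call $Z$ **regular** if $\nabla q\ne0$ on $Z$. We call it **$r$-curved** if, at some point of $Z$ interior to $\Omega$, we have $\nabla q\neq0$ and at least $r$ principal curvatures are nonzero. It is **elliptic** if, at some such point, two nonzero principal curvatures have the same sign.*

The PAM of Zhu et al. [1] multiplies clipped distances to hyperplanes along the paths of an oblique tree. Their analysis concerns Sobolev balls and ReLU networks, and they name pruning and non-linear boundaries as directions for future work. Known rates for related tree models also concern smooth targets [2, 3].

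Classical methods with flat pieces are limited by curvature. Polytopes with $m$ facets approximate a convex surface to order $m^{-2/(p-1)}$ [4], and the sphere admits no better order. In the plane, wedgelets and curvelets reach exponent 2 for the squared $L^2$ error across $C^2$ edges [5, 6]. Faster rates for smoother boundaries are known for curved cuts [7] and for deep networks [8, 9], but a single PAM has neither curved cuts nor composed gates. The closest lower bound we know is that of Eckle and Schmidt-Hieber [10], for products of axis-parallel hinges and a flat oblique kink.

We show that a PAM can pass the polytope rate by sharing one high-order interaction among many hyperplanes, and we find where this gain stops. The contributions are as follows:

- We prove lower bounds for every PAM on curved boundaries, in terms of its size, its depth and the magnitude of its values (Theorem 1).
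- For every $C^\infty$ function $q$ in every fixed dimension, we construct pruned PAMs with error at most $m^{-2+o(1)}$ (Theorem 2). The exponent is optimal whenever $Z$ is 2-curved.
- For regular, 1-curved boundaries in the plane, the optimal exponent is 3 (Theorem 3).
- For thresholded 2-way and 3-way products, we determine the size-depth trade-off up to constants when $2\log_2m\le D\le m$ (Theorem 4).

Throughout, $\log$ has base 2. Constants $c,C>0$ may depend on $q$, $p$ and any fixed auxiliary parameters.

## 2 Motivation - Reinterpreting PAM as a Formula

Let $\mathrm{clip}(t)=\max(\min(t,1),0)$. A *gate* is a function $\mathrm{clip}(\ell(\mathbf x))$ with $\ell$ affine.

**Definition 2 (Pruned PAM)** *An affine value function $V$ is a PAM of size and depth $0$. If $f_0,f_1$ are PAMs, $V$ is affine and $g$ is a gate, then*
$$V+g f_0+(1-g)f_1 \tag{1}$$
*is a PAM. Its size is one plus the sum of their sizes, and its depth is one plus the larger of their depths.*

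This is the model of Eqs. 4 and 9 in [1], with each factor divided by $2U_i$, the constants absorbed into the values, and any tree shape allowed. A PAM of size $m$ has $O(pm)$ parameters. The unpruned tree of depth $D$ has $m=2^D-1$.

Write $\chi=\mathbb 1(q>0)$. We consider both a kink and a jump:
$$E^\infty_{m,D}=\inf_f\|f-\mathrm{ReLU}(q)\|_{L^\infty(\Omega)},\qquad E^1_{m,D}=\inf_f\|f-\chi\|_{L^1(\Omega)}.$$
Here $f$ ranges over PAMs of size at most $m$ and depth at most $D$. We omit $D$ when the depth is unrestricted.

Taking uniform limits changes neither error. We therefore define $\mathrm{cost}(F)$ as the least $m$ such that $F$ is a uniform limit on $\Omega$ of PAMs of size at most $m$.

**Lemma 1**

*(i) Scaling a PAM or adding an affine function does not increase its size or depth. Adding two PAMs, or multiplying one by a gate, takes one extra node and one extra level. The same size bounds hold for cost.*

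*(ii) If $A$ is a linear combination of $G$ ReLUs of affine functions, then $\mathrm{cost}(AF)\le2\,\mathrm{cost}(F)+G+1$.*

**Proof:** For (i), use Eq. 1 with $g\equiv\frac12$ or with $f_1=0$. For (ii), write $A=\sum_{i\in I}\mathrm{ReLU}(\ell_i)-\sum_{i\in I'}\mathrm{ReLU}(\ell_i)$. For small $\tau>0$ we have $\mathrm{clip}(1-\tau\ell_i)=1-\tau\,\mathrm{ReLU}(\ell_i)$ on $\Omega$. Hence, uniformly as $\tau\to0$,
$$\frac1\tau\Big(\prod_{i\in I'}\mathrm{clip}(1-\tau\ell_i)-\prod_{i\in I}\mathrm{clip}(1-\tau\ell_i)\Big)F\to AF.\qquad\square$$

Each coordinate $x_i$ is a gate on $\Omega$. Multiplying $F$ by a polynomial of bounded degree therefore gives cost $O(\mathrm{cost}(F)+1)$.

The point of (ii) is that $F$ is copied twice, not $G$ times. This uses the upper clipping that [1] introduced to make interaction orders adaptive. Writing a sum as a limit of differences of products is a device from algebraic complexity [11].

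## 3 The Proposed Construction

We use hyperplanes to isolate a thin shell around $Z$, and a polynomial of high degree to locate $Z$ inside it. The polynomial is enormous outside the shell, so it must be switched off there.

**Definition 3 (Selector)** *A selector of width $w$ on $Q\subseteq\Omega$ is a triple of functions $S_+,S_-,S_0$ that are nonnegative and sum to $1$ on $Q$. At points of $Q$, we require $\pm q>0$ wherever $S_\pm>0$, and $|q|\le w$ wherever $S_0>0$.*

### 3.1 Fitting the target inside the shell

The next three lemmas are proved in Appendix A.

**Lemma 2** *For each $k\ge1$ there is a polynomial $P_k$ of degree at most $k$ with the following property. Take a selector of width $w$ on $Q$, put $\epsilon=w/k$, and suppose $|\tilde q-q|\le\epsilon$ on $Q$. Then*
$$H=S_++S_0\,P_k\big(\tilde q/(2w)\big) \tag{2}$$
*satisfies $|H-\chi|\le C\min(1,\epsilon^2/q^2)$ and $|\tilde qH-\mathrm{ReLU}(q)|\le C\epsilon$ on $Q$.*

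Expanding $P_k(\tilde q/(2w))$ into monomials would be too expensive. Instead we represent polynomials through ratios of products of affine functions.

**Lemma 3** *Let $h$ be a polynomial of degree at most $T$ in $d$ variables with $h(0)=0$. There are $N=N(d,T)$ linear forms $\lambda_i$ and signs $\sigma_i\in\{\pm1\}$ such that, near $0$,*
$$\sum_{i=1}^N\sigma_i\ln(1+\lambda_i(\mathbf y))=h(\mathbf y)+O(\|\mathbf y\|^{T+1}).$$
*The forms are bounded, and the estimate is uniform, when the coefficients of $h$ range over a bounded set.*

**Lemma 4** *If $\tilde q$ is a polynomial of degree at most $T$ and $P$ is a univariate polynomial of degree at most $k$, then $\mathrm{cost}(P(\tilde q))\le C_{p,T}\,k\log(2k)$.*

### 3.2 Generating selectors via polytopes

Write $\mathbf x=(\mathbf x',x_p)$. Suppose that on $Q$ we have $q=u\cdot(x_p-\gamma(\mathbf x'))$ with $0<u\le C$, and $|\gamma-\max_{i\le n}a_i|\le v$ for affine functions $a_i(\mathbf x')$. Put
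$$A_{\rm in}=\prod_{i\le n}\mathrm{clip}\Big(\frac{x_p-a_i-v}{v}\Big),\qquad A_{\rm out}=\prod_{i\le n}\mathrm{clip}\Big(\frac{x_p-a_i+2v}{v}\Big).$$
Then $A_{\rm in}\le A_{\rm out}$. With $s=x_p-\max_i a_i$, the condition $A_{\rm in}>0$ forces $s>v$, the condition $A_{\rm out}<1$ forces $s<-v$, and $A_{\rm out}>A_{\rm in}$ forces $|s|<2v$. So
$$S_+=A_{\rm in},\qquad S_-=1-A_{\rm out},\qquad S_0=A_{\rm out}-A_{\rm in} \tag{3}$$
is a selector of width $3Cv$. It needs only two copies of the polynomial in Eq. 2, however large $n$ is.

### 3.3 Generating selectors via ratios

Polytopes are inefficient in high dimension and require convexity. By Lemma 3, however, $q$ is locally close to a sum $\sum_i\sigma_i\ln\ell_i$ with $\ell_i$ affine and positive. The level sets of $\ln\ell_i-\ln\ell_j$ are *hyperplanes*, so gates can read all pairwise differences of these logarithms. The next lemma combines such readings with little communication (proof in Appendix B).

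**Lemma 5** *Fix $N$ and signs $\sigma_1,\dots,\sigma_N$, and let $\Lambda\ge4$. Let $U_0=0$, let $U_1,\dots,U_N\in[-\Lambda,\Lambda]$ be unknown, and put $Y=\sum_i\sigma_iU_i$. For each $0\le j<i\le N$, player $(i,j)$ holds an integer $t_{ij}$ with $|t_{ij}-(U_i-U_j)|\le2$.*

*There is a deterministic protocol in which the players broadcast $O_N(\sqrt{\log\Lambda}\,\log\log\Lambda)$ bits, and the transcript determines an output $+$, $-$ or $0$. Output $\pm$ implies $\pm Y>6N$, and output $0$ implies $|Y|\le12N$.*

The equality test inside this protocol adapts Behrend's sphere construction [12], as used for multiparty protocols in [13, 14]. Passing from equality to comparison by bisection is also standard [15]. Each transcript will become a product of boundedly many ReLU sums, to which Lemma 1(ii) applies.

## 4 Theoretical Analysis - Matching Approximation Bounds

We begin with the lower bound (proof in Appendix C).

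**Theorem 1** *Let $m\ge2$, and take any applicable one of*
$$w_m=\begin{cases}m^{-2}&\text{if $Z$ is 1-curved},\\ (m\log m)^{-1}&\text{if $Z$ is 2-curved},\\ m^{-1}&\text{if $Z$ is elliptic}.\end{cases}$$
*Let $f$ be a PAM of size at most $m$ and depth at most $D$, whose value functions in Eq. 1 have coefficients bounded by $B\ge1$. Then*
$$\min\big(\|f-\mathrm{ReLU}(q)\|_{L^\infty},\ \|f-\chi\|_{L^1}\big)\ \ge\ \frac{c\,w_m}{\min(D+1,\ \log(Bm))}.$$

The next two theorems match its exponents (proofs in Appendix D).

**Theorem 2** *For every $p\ge2$, $q\in C^\infty(\mathbb R^p)$ and $\eta>0$, we have $E^\infty_m\le Cm^{-2+\eta}$. If $Z$ is regular, the same bound holds for $E^1_m$.*

**Theorem 3** *If $p=2$ and $Z$ is regular, then $E^\infty_m,E^1_m\le Cm^{-3+\eta}$ for every $\eta>0$.*

Depth never exceeds size, so these results determine the exponents.

**Corollary 1** *We have*
$$E^\infty_m=\begin{cases}m^{-3+o(1)}&\text{if $p=2$ and $Z$ is regular and 1-curved},\\ m^{-2+o(1)}&\text{if $p\ge3$ and $Z$ is 2-curved}.\end{cases}$$
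*The same holds for $E^1_m$ when $Z$ is regular.*

For product interactions we can remove the $o(1)$ and track the depth (proof in Appendix E).

**Theorem 4** *Let $q=x_1\cdots x_p-\frac12$, $m\ge2$ and $2\log m\le D\le m$. Then $E^\infty_{m,D}$ and $E^1_{m,D}$ are both $\Theta\big(1/(m^2D)\big)$ for $p=2$, and both $\Theta\big(1/(mD)\big)$ for $p=3$.*

**Remark 1** For an unpruned tree, or when $B\le m^{O(1)}$, the denominator in Theorem 1 is $O(\log m)$. The exponents 3 and 2 then drop to at most 2 and 1. The optimal exponents thus require both a very unbalanced tree and very large values.

**Remark 2** The parameter advantage over ReLU networks reported in [1] for Sobolev balls does not extend to these targets. A ReLU network approximates $x_1x_2$, and hence $\mathrm{ReLU}(x_1x_2-\frac12)$, to error $\epsilon$ with $O(\log(1/\epsilon))$ parameters [8, Proposition 3]. A single PAM needs $\Theta(\epsilon^{-1/3})$. Theorem 1 covers sums of PAMs but not stacked PAMs: two stacked levels compute this target exactly.

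## 5 Conclusions and Future Work

A pruned PAM imitates regular curved boundaries in the plane with exponent 3, and 2-curved boundaries in every higher dimension with exponent 2. These are statements about expressivity. The constants in Theorem 2 grow quickly with $p$ and $1/\eta$, and we make no claim that training finds these models.

Three questions remain. For boundaries in dimension $p\ge3$ that are 1-curved but not 2-curved, our general bounds place the exponent only between 2 and 3. We have not determined the exponent of unpruned trees in high dimension. We also do not know whether the factors $m^\eta$ can be removed in general.

# Appendixes

## A Proofs of Lemmas 2–4

**Proof of Lemma 2:** We use a Jackson-type kernel. Let $n$ be the largest odd integer with $4n-3\le k$, so that $n\ge k/8$. With $T_n$ the Chebyshev polynomial, put
$$K(t)=\big(T_n(t)/t\big)^4,\qquad P_k(t)=\int_{-1}^tK\Big/\int_{-1}^1K.$$
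On $[-1,1]$ we have $|T_n(t)|=|\sin(n\arcsin t)|$. Hence $K(t)\le t^{-4}$, and $K(t)\ge cn^4$ for $|t|\le1/n$. It follows that on $[-1,1]$,
$$0\le P_k\le1,\qquad|P_k(t)-\mathbb 1(t>0)|\le C\min(1,|kt|^{-2}).$$

By Definition 3, $\chi=S_++S_0\chi$ on $Q$, so
$$H-\chi=S_0\big(P_k(\tilde q/(2w))-\chi\big).$$
Where $S_0>0$ we have $|\tilde q|\le2w$, so $0\le H\le1$ on $Q$. If $|q|\ge2\epsilon$, then $\tilde q$ has the sign of $q$ and $|\tilde q|\ge|q|/2$. This gives the first estimate. The second follows from $|\tilde qH-q\chi|\le\epsilon+|q|\,|H-\chi|$. $\square$

**Proof of Lemma 3:** Let $\varphi(t)=\ln(1+t)$. For linear forms $a_1,\dots,a_r$,
$$\sum_{I\subseteq\{1,\dots,r\}}(-1)^{r-|I|}\varphi\Big(\sum_{i\in I}a_i\Big)=a_1\cdots a_r\int_{[0,1]^r}\varphi^{(r)}\Big(\sum_it_ia_i\Big)\,d\mathbf t.$$
The right side is $\varphi^{(r)}(0)\,a_1\cdots a_r+O(\|\mathbf y\|^{r+1})$, and $\varphi^{(r)}(0)\ne0$. Thus $2^r$ signed logarithms produce any real multiple of a monomial of degree $r$, with no terms of lower degree.

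Match the monomials of $h$ in degrees $r=1,\dots,T$ in turn, each time also cancelling the degree-$r$ terms created earlier. The coefficients of the resulting forms are polynomials in those of $h$, which gives uniformity. $\square$

**Proof of Lemma 4:** Assume $T\ge1$. Let $h$ be the form of degree $T$ in $p+1$ variables with $h(1,\mathbf x)=\tilde q(\mathbf x)$. Apply Lemma 3 at $\mathbf y=\tau(1,\mathbf x)$, and put
$$\Pi_\pm=\prod_{i:\,\sigma_i=\pm1}\big(1+\tau\lambda_i(1,\mathbf x)\big).$$
As $\tau\to0$, we have $\Pi_-\to1$ and $\tau^{-T}(\Pi_+/\Pi_--1)\to\tilde q$ uniformly on $\Omega$. Therefore
$$\Pi_-^k\,P\big(\tau^{-T}(\Pi_+/\Pi_--1)\big)\to P(\tilde q).$$

The left side is a form of degree $k$ in $(\Pi_+,\Pi_-)$. Every such form can be written as
$$\Pi_+^{\lceil k/2\rceil}F_1+\Pi_-^{\lceil k/2\rceil}F_2,$$
where $F_1,F_2$ are forms of degree $\lfloor k/2\rfloor$. For small $\tau$, each factor of $\Pi_\pm$ is twice a gate on $\Omega$. The size $s(k)$ needed thus satisfies $s(0)=0$ and $s(k)\le2s(\lfloor k/2\rfloor)+Nk+1$. Hence $s(k)=O(Nk\log(2k))$. $\square$

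## B Proof of Lemma 5

All constants in this section depend only on $N$.

**Digit vectors.** Let $n=\lceil\sqrt{\log\Lambda}\rceil+O(1)$ and $b=2^n$, with $b^n>4\Lambda+9N$. For an integer $u$ with $|u|<b^n$, let $\mathbf v(u)\in\mathbb Z^n$ be the vector of base-$b$ digits of $|u|$, multiplied by the sign of $u$. Put $\mathrm{val}(\xi)=\sum_{r=0}^{n-1}\xi_rb^r$, so that $\mathrm{val}(\mathbf v(u))=u$.

Let $J=N+3$ and $M=2J+1$. Let $\mathcal K$ consist of the signed sums $\xi$ of at most $J$ digit vectors that satisfy $\mathrm{val}(\xi)=0$. We claim that an element of $\mathcal K$ is determined by its residues modulo $M$.

Indeed, the carries $\kappa_r=b^{-r}\sum_{i<r}\xi_ib^i$ are integers with $|\kappa_r|<J$. They satisfy $\kappa_0=0$ and $\xi_r=b\kappa_{r+1}-\kappa_r$. Since $b$ is invertible modulo $M$, the residues determine the carries one after another, and hence determine $\xi$.

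**Testing one scale.** Fix an integer $s\ge0$. Each player forms $t'_{ij}=\lfloor t_{ij}/2^s\rfloor$, which is within 3 of $(U_i-U_j)/2^s$. Put $u_i=t'_{i0}$ and $y_s=\sum_i\sigma_iu_i$. Then
$$|y_s-Y/2^s|\le3N. \tag{4}$$
For a given integer $a$ with $|a|\le9N$, the players decide whether $y_s=a$ as follows.

1. Each player broadcasts $t'_{ij}$ modulo 19. For $j\ge1$ we have $|t'_{ij}-(u_i-u_j)|\le9$, so player $(i,j)$ now knows $u_i-u_j$.

2. Player $(i,0)$ broadcasts $\mathbf v_i=\mathbf v(u_i)$ modulo $M$. For $j\ge1$, player $(i,j)$ broadcasts $\mathbf v(u_i-u_j)$ modulo $M$. The vector $\mathbf v_i-\mathbf v_j-\mathbf v(u_i-u_j)$ lies in $\mathcal K$ and is now public. So player $(i,j)$ knows $\mathbf v_i-\mathbf v_j$.

3. The residues of $\xi=\sum_i\sigma_i\mathbf v_i-\mathbf v(a)$ are public, and $y_s=a$ holds exactly when $\xi\in\mathcal K$. If no element of $\mathcal K$ has these residues, the answer is no. Otherwise let $\xi^*$ be that element and put $\mathbf z=\xi^*+\mathbf v(a)$. Now $y_s=a$ is equivalent to
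$$\Big\|\sum_i\sigma_i\mathbf v_i-\mathbf z\Big\|^2=0.$$

4. Player $(i,0)$ broadcasts $\|\mathbf v_i\|^2$ and $\langle\mathbf v_i,\mathbf z\rangle$. For $j\ge1$, player $(i,j)$ broadcasts $\|\mathbf v_i-\mathbf v_j\|^2$. These numbers determine every $\langle\mathbf v_i,\mathbf v_j\rangle$, and hence the squared norm in step 3.

The numbers in step 4 are integers of size $O(nb^2)$, so the four steps use $O(n)$ bits. By trying every $a$, the players either learn $y_s$ or learn that $|y_s|>9N$. Call $s$ *small* in the first case and *large* in the second.

**Finding the sign.** If $0$ is small, output $0$. Then $|Y|\le12N$ by Eq. 4.

Otherwise, note that $\lceil\log\Lambda\rceil$ is small, because $|Y|\le N\Lambda$. Bisection, keeping a large lower endpoint and a small upper endpoint, finds a large $s$ with $s+1$ small after $O(\log\log\Lambda)$ tests. By Eq. 4, $|Y|>6N2^s$. Hence $|Y|/2^{s+1}>3N$, and the known number $y_{s+1}$ has the sign of $Y$. Output this sign. $\square$

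## C Proof of Theorem 1

We use Bernstein's theorem [16]: every polynomial of degree at most $k$, where $k\ge1$, has uniform distance at least $c/k$ from $|s|$ on $[-1,1]$. For every such polynomial $F$ and every $w>0$, it gives
$$\|F-\mathrm{ReLU}\|_{L^\infty[-w,w]}\ge\frac{cw}{k},\qquad\|F-\mathbb 1(s>0)\|_{L^1[-w,w]}\ge\frac{cw}k. \tag{5}$$
The first inequality follows by rescaling. The second follows by applying the first to $\int_{-w}^sF$.

Choose orthonormal coordinates $(\mathbf y,t)$ at the point given by Definition 1, with $t$ along $\nabla q$ and the $\mathbf y$-axes along principal directions. Over a small box $X$, the nearby part of $Z$ is a graph $t=\gamma(\mathbf y)$. Let $\Pr$ denote normalized volume on $X$.

**Step 1: a hyperplane is rarely close to $Z$.** We claim that, if $X$ is small enough, every affine $a$ and every $0<\tau\le\frac12$ satisfy
$$\Pr(|\gamma-a|\le\tau)\le C\phi(\tau), \tag{6}$$
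where $\phi(\tau)$ is $\sqrt\tau$, $\tau\log(1/\tau)$ or $\tau$ in the three respective cases.

Put $\psi=\gamma-a$. By Fubini's theorem, we may fix all coordinates except the one or two belonging to the chosen nonzero curvatures.

In the first and third cases, $\psi$ is uniformly convex in these coordinates, after a change of sign if needed. Along each ray from its minimizer over the box, its derivative at distance $r$ is at least $cr$. On that ray,
$$\int_{\{|\psi|\le\tau\}}r\,dr\le2\tau/c.$$
This gives length $O(\sqrt\tau)$ in one variable and area $O(\tau)$ in two.

In the second case, $\nabla\psi$ is bi-Lipschitz, and $\psi$ is convex or concave in each variable separately. On a line parallel to the $i$-th axis, the set $\{|\psi|\le\tau,\ |\partial_i\psi|\ge r/2\}$ therefore has length at most $8\tau/r$. The set $\{\|\nabla\psi\|\le2r\}$ has diameter $O(r)$. So
$$\{|\psi|\le\tau,\ r\le\|\nabla\psi\|\le2r\}$$
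has area $O(\tau)$. The parts of $\{|\psi|\le\tau\}$ with $\|\nabla\psi\|\le\sqrt\tau$ or $\|\nabla\psi\|\ge1$ also have area $O(\tau)$. Summing over dyadic $r$ proves Eq. 6.

**Step 2: many segments contain no breakpoint.** Parametrize the line above $\mathbf y$ by $s=t-\gamma(\mathbf y)$. Each gate is either constant on all these lines or has two breakpoints on each. There are thus at most $2m$ breakpoints, of the form $s_i=a_i(\mathbf y)-\gamma(\mathbf y)$ with $a_i$ affine.

Let $w=c_1w_m$ for a small constant $c_1$. By Eq. 6, all $|s_i|>w$ with probability at least $\frac34$. In all three cases, Eq. 6 also gives
$$\mathbb E\sum_i\min\Big(1,\frac w{|s_i|}\Big)=\sum_i\int_0^1\Pr\Big(|s_i|<\frac wu\Big)du\le C\log m.$$
By Markov's inequality, there is a set $X'$ of probability at least $\frac12$ on which
$$\min_i|s_i|>w,\qquad\sum_i\frac{w}{|s_i|}\le C\log m. \tag{7}$$
For $\mathbf y\in X'$, the restriction of $f$ to $|s|\le w$ is a polynomial $F$ of degree at most $\min(D,m)+1$.

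**Step 3: bounded values limit the useful degree.** On this segment, each factor $g$ or $1-g$ is constant or is an affine function vanishing at some $s_i$. Its value at $s=0$ lies in $[0,1]$. In the nonconstant case, its extension to the complex disc $|s|\le4w$ therefore has modulus at most $1+4w/|s_i|$.

Different nodes on a path use different indices $i$. By Eq. 7, the product along any path is at most $m^C$ on the disc. Summing over the at most $2m+1$ value functions gives $|F|\le Bm^{C'}$ there.

By Cauchy's estimates, truncating the Taylor series of $F$ at degree $k$ changes it by at most $Bm^{C'}4^{-k}$ on $[-w,w]$. Hence $F$ is within $w^2$ of a polynomial of degree at most
$$k=\min\big(D+1,\ m+1,\ \lceil C''\log(Bm)\rceil\big).$$

**Step 4: conclusion.** On the segment, $\chi=\mathbb 1(s>0)$ and $\mathrm{ReLU}(q)=\beta\,\mathrm{ReLU}(s)+O(w^2)$ with $\beta\ge c$. By Eq. 5, both errors on the segment are at least $cw/k-Cw^2$, where $c$ and $C$ do not depend on $c_1$.

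Since $k\le m+1$ and $w\le c_1/m$, this is at least $cw/(2k)$ when $c_1$ is small. This proves the uniform bound. Integrating over $X'$ proves the $L^1$ bound. $\square$

## D Proofs of Theorems 2 and 3

**Localization.** Fix $\alpha>0$ and an integer $T\ge\max(2,4/\alpha)$. Let $L$ be a large integer and put $\delta=1/\lceil L^\alpha\rceil$. As in [8], use the partition of unity
$$\omega_\nu(\mathbf x)=\prod_{i=1}^p\mathrm{clip}(1+x_i/\delta-\nu_i)\,\mathrm{clip}(1-x_i/\delta+\nu_i),\qquad\nu\in\{0,\dots,1/\delta\}^p. \tag{8}$$
Let $Q_\nu$ be the support of $\omega_\nu$ in $\Omega$. Let $\tilde q_\nu$ be the Taylor polynomial of $q$ of degree $T$ at $\delta\nu$. Then $|q-\tilde q_\nu|\le CL^{-4}$ on $Q_\nu$.

We will construct on each $Q_\nu$ a selector of width $w=CL^{-r}$, where $r=1$ for Theorem 2 and $r=2$ for Theorem 3. Each of its members $S$ will satisfy, uniformly in $\nu$ and $F$,
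$$\mathrm{cost}(SF)\le L^{o(1)}\big(\mathrm{cost}(F)+L\big). \tag{9}$$

Given these selectors, define $H_\nu$ by Eq. 2 with $k=L$, so that $\epsilon=CL^{-r-1}$. By Lemmas 1 and 4 and Eq. 9, the functions
$$\sum_\nu\omega_\nu\tilde q_\nu H_\nu\qquad\text{and}\qquad\sum_\nu\omega_\nu H_\nu \tag{10}$$
have cost at most $L^{1+p\alpha+o(1)}$.

By Lemma 2, the first is within $C\epsilon$ of $\mathrm{ReLU}(q)$. The second differs from $\chi$ by at most $C\min(1,\epsilon^2/q^2)$ at every point. If $Z$ is regular, the set $\{|q|\le t\}\cap\Omega$ has volume $O(t)$, so this difference has integral $O(\epsilon)$.

Taking $L=\lfloor m^{1/(1+(p+1)\alpha)}\rfloor$ with $\alpha$ small then proves both theorems. It remains to construct the selectors on $Q=Q_\nu$.

**The selector for Theorem 2.** Apply Lemma 3 to $\tilde q_\nu(\delta\nu+\mathbf y)-q(\delta\nu)$, and include the constant function $e^{q(\delta\nu)}$ with sign $+1$. For large $L$, this gives a fixed number $N$ of affine functions $\ell_i$ such that, on $Q$,
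$$C^{-1}\le\ell_i\le C,\qquad\Big|q-\sum_{i=1}^N\sigma_i\ln\ell_i\Big|\le\frac1L.$$
Put $\ell_0=1$ and $U_i=L\ln\ell_i$. Then $|U_i|\le\Lambda$ for an integer $\Lambda=\Theta(L)$, and $Y=\sum_i\sigma_iU_i$ satisfies $|Y-Lq|\le1$.

For $0\le j<i\le N$ and integers $t$, define
$$g_{ij,t}=\mathrm{clip}\big(R(\ell_i-e^{t/L}\ell_j)\big),\qquad h_{ij,t}=g_{ij,t}-g_{ij,t+1}.$$
We use $h_{ij,t}$ only for $|t|\le2\Lambda+2$. On $Q$, the gates $g_{ij,t}$ are nonincreasing in $t$ and vanish when $U_i-U_j\le t$. Choose $R$ so large that they equal 1 when $U_i-U_j\ge t+1$. Then, on $Q$,
$$h_{ij,t}\ge0,\qquad\sum_th_{ij,t}=1,\qquad h_{ij,t}>0\ \Rightarrow\ |t-(U_i-U_j)|\le2. \tag{11}$$

Now take the protocol of Lemma 5. Wherever one of its instructions is undefined because the inputs are inconsistent, let the player send zeros. Each message depends only on the sender's input and on earlier messages. The inputs that produce a transcript $\pi$ therefore form a product set $\prod_{j<i}X^\pi_{ij}$, and these product sets partition all inputs. For $\bullet\in\{+,-,0\}$, put
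$$S_\bullet=\sum_{\pi\text{ with output }\bullet}\ \prod_{j<i}\Big(\sum_{t\in X^\pi_{ij}}h_{ij,t}\Big).$$

By Eq. 11, these three functions are nonnegative and sum to 1 on $Q$. If $S_\bullet(\mathbf x)>0$, then some input that is admissible for $U_1(\mathbf x),\dots,U_N(\mathbf x)$ has output $\bullet$. By Lemma 5 and $|Y-Lq|\le1$, we have a selector of width $(12N+1)/L$.

There are $2^{O(\sqrt{\log L}\log\log L)}=L^{o(1)}$ transcripts. Each contributes a product of $N(N+1)/2=O(1)$ inner sums. A gate is a difference of two ReLUs, so each inner sum is a combination of $O(L)$ ReLUs. Applying Lemma 1(ii) once per factor, and adding over transcripts, proves Eq. 9. $\square$

**The selector for Theorem 3.** If $q$ has no zero on $Q$, use a constant selector. Otherwise, regularity and the implicit function theorem give, for large $L$ and after exchanging coordinates if necessary,
$$q=u\cdot(x_2-\gamma(x_1))\quad\text{on }Q.$$
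Here $u$ is nonzero with constant sign. Both $u$ and the derivatives of $\gamma$ up to order $T+1$ are bounded uniformly in $\nu$ and $L$.

On the base interval of $Q$, a Taylor polynomial $\tilde\gamma$ of degree $T$ is within $CL^{-4}$ of $\gamma$. Split the base at points $t_1<\dots<t_{n-1}$ into $n\le T$ intervals $I_j$, on each of which $\tilde\gamma$ is convex or concave.

Take the tangents to $\tilde\gamma$ at $L$ equally spaced points of $I_j$. Their maximum, or their minimum in the concave case, is within $CL^{-2}$ of $\gamma$ on the $L^{-2}$-neighborhood of $I_j$. Eq. 3 gives a selector $S^{(j)}$ of width $CL^{-2}$ on the part of $Q$ above this neighborhood. The concave case and the case $u<0$ follow by reflecting $x_2$ and exchanging $S_+$ with $S_-$ as needed.

Put $g_0=1$, $g_n=0$ and $g_j=\mathrm{clip}(L^2(x_1-t_j))$ for $0<j<n$. The differences $g_{j-1}-g_j$ form a partition of unity on the base, supported in these neighborhoods. So
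$$S_\bullet=\sum_{j=1}^n(g_{j-1}-g_j)S^{(j)}_\bullet$$
is a selector on $Q$. Each member is a signed sum of $O(1)$ products of $O(L)$ gates, which gives Eq. 9. $\square$

## E Proof of Theorem 4

The boundary is regular and lies on the graph of $\gamma(\mathbf x')=1/(2x_1\cdots x_{p-1})$, whose Hessian is positive definite. It is 1-curved for $p=2$ and elliptic for $p=3$, so Theorem 1 gives the lower bounds.

For the upper bounds, fix integers $J\ge8$ and $k\ge1$. Use Eq. 8 in the first $p-1$ variables only, with $\delta=1/J$. The supports are columns whose bases have sides at most $2/J\le\frac14$.

If a base contains a point with some $x_i<\frac14$, then $q<0$ on its column, and we take $H_\nu=0$. On every other base, $\gamma$ has bounded Hessian and $q=x_1\cdots x_{p-1}(x_p-\gamma)$. Put $n=\lfloor k^{1/(p-1)}\rfloor$, and take the tangent planes of $\gamma$ at the centers of $n^{p-1}\le k$ congruent sub-boxes. Eq. 3 gives a selector of width $w=C(Jn)^{-2}$.

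Apply Lemma 2 with $\tilde q=q$. Since $P_k(q/(2w))$ is a polynomial of degree at most $k$ in $x_1\cdots x_p$, Horner's rule realizes it exactly with at most $pk$ gates. By Lemma 1(i), each summand in Eq. 10 is a PAM of size and depth at most $C_0k$. Adding the summands in a balanced tree gives size at most $C_1J^{p-1}k$. As in Appendix D, both errors are at most $C(Jn)^{-2}/k$.

Choose
$$k=\lfloor c_2D\rfloor,\qquad J=\big\lfloor(m/(C_1k))^{1/(p-1)}\big\rfloor.$$
Take the constant $c_2\le\frac14$ small enough that $C_0k\le D/4$ and $J\ge8$. The latter is possible because $D\le m$. If $c_2D<1$, then $m\le2^{D/2}$ is bounded and the claim holds by adjusting the constant.

Otherwise $D\ge4$, the size is at most $m$, and the depth is at most $D/4+\log m+1\le D$. Since $Jn\ge cm^{1/(p-1)}$ and $k\ge cD$, both errors are at most
$$\frac{C}{m^{2/(p-1)}D}.\qquad\square$$
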